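# A Short Proof of the Strong Limit Theorems for the Bayesian Scoring Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Slobodianik, Zaporozhets and Madras (2009) determined how fast the Bayesian scoring criterion comes to prefer the better of two binomial Bayesian network models, both almost surely and in probability. We give a short proof of their theorem from Taylor's formula in one variable and Hoeffding's inequality. It treats all beta priors at once and needs no Stirling formula, local limit theorem, maximum likelihood estimator or theory of exponential families. It also covers distributions with zero probabilities, for which one half of the original statement has to be corrected.

**Keywords:** Bayesian networks, Bayes factor, strong consistency, marginal likelihood, model selection

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and the conditional law of each node given its parents. When the graph is unknown, candidates are commonly ranked by the *Bayesian scoring criterion*, the likelihood of the data averaged over a prior on the parameters. With enough data, a good criterion should prefer a graph that can represent the true distribution to one that cannot. Between two graphs that can, it should prefer the one with fewer parameters.

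This property, called *consistency*, follows for the Bayesian criterion from Haughton (1988) and Geiger et al. (2001); see Chickering (2002). Slobodianik et al. (2009, Theorem 5) sharpened it for binary variables. They showed that the logarithm of the Bayes factor grows linearly in the sample size in the first comparison and logarithmically in the second, and they bounded the remainders almost surely. Their proof evaluates the score for uniform priors and applies the local De Moivre–Laplace theorem. It reaches other priors through Stirling's formula, and it obtains the sign of the linear term from the theory of curved exponential families.

We know of no later proof of the whole theorem, although a shorter one can be assembled from standard parts. One writes the score in gamma functions (Cooper and Herskovits, 1992) and uses Stirling's formula to reduce it to the penalized maximum likelihood, or BIC (Bouckaert, 1993; for a recent version see Zhang et al., 2026, Lemma S.5). One then bounds the gap between the maximum and the true log-likelihood, as Nishii (1988) does for general regular models. Other work on Bayes factors is reviewed by Chib and Kuffner (2016). The general almost sure limit of Chatterjee et al. (2017) identifies only the linear term.

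In this paper the score is never evaluated and the likelihood is never maximized. The score is a product of integrals of functions $t^a(1-t)^b$, and the logarithm of such a function has second derivative at most $-(a+b)$ on the *whole* interval $(0,1)$. A single Taylor expansion at the true parameter therefore controls the entire integral, with no separate tail estimate. A beta prior merely shifts $a$ and $b$.

Several ideas are borrowed. Comparing the score with the likelihood at the true parameter is the plan of Slobodianik et al. (2009). Our integral bound is a crude form of Laplace's method. Expansion at the true parameter and restriction to a window of width of order $n^{-1/2}$ are familiar from Clarke and Barron (1990), and quadratic bracketing of log-likelihoods is developed in general by Spokoiny (2012). The dyadic argument in Lemma 6 is classical. Our contribution is the observation that, in this model, the simplest form of these ideas already gives the complete theorem.

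Section 2 fixes notation, Section 3 states the results, and Section 4 compares the proofs. The Appendix contains the full argument.

## 2. Background

Let $X=(\xi_1,\dots,\xi_N)$ have distribution $P$ on $\{1,2\}^N$. We call $P$ *positive* if $P(x)>0$ for every $x$. The data $D_n=(X_1,\dots,X_n)$ are the first $n$ terms of an infinite sequence of independent copies of $X$. For any distribution $Q$, write $Q(D_n)=\prod_{r\le n}Q(X_r)$.

Let $m$ be a DAG on $\{1,\dots,N\}$, and let $\mathrm{Pa}(i)$ be the set of parents of node $i$. A *cell* of $m$ is a pair $(i,j)$, where $i$ is a node and $j$ is a joint state of its parents. The number of cells is the dimension $\dim m$. For example, on two nodes the empty graph has two cells and the graph $1\to2$ has three.

Assign to each cell two numbers $t_{ij1},t_{ij2}\ge0$ with sum one. Drawing the nodes one at a time, parents first, with these conditional probabilities produces the distribution

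$$Q_t(x)=\prod_{i=1}^N t_{i,\,x_{\mathrm{Pa}(i)},\,x_i}.$$

We say that $m$ *includes* $P$ if $P=Q_t$ for some $t$. This is the factorized form of the Markov condition.

For arbitrary $P$ and $m$, put

$$p_{ijk}=P(\xi_{\mathrm{Pa}(i)}=j,\ \xi_i=k),\qquad p_{ij}=p_{ij1}+p_{ij2},\qquad \theta_{ijk}=p_{ijk}/p_{ij},$$

with $\theta_{ijk}=1/2$ if $p_{ij}=0$. Let $P_m=Q_\theta$. Clearly $P_m(x)>0$ whenever $P(x)>0$. Moreover,

$$m\text{ includes }P\iff P_m=P. \tag{1}$$

Indeed, if $P=Q_t$, then $t_{ijk}$ is the conditional probability $\theta_{ijk}$ whenever $p_{ij}>0$. Thus $P_m=P$ on the support of $P$, and hence everywhere, since both have total mass one. The converse holds by definition.

Give the parameters $t_{ij1}$ independent beta priors with densities $\rho_{ij}(t)\propto t^{\alpha_{ij1}-1}(1-t)^{\alpha_{ij2}-1}$. The constants $\alpha_{ijk}>0$ are arbitrary and may depend on $m$. Let $N_{ijk}$ count the observations in $D_n$ with $\xi_{\mathrm{Pa}(i)}=j$ and $\xi_i=k$. The Bayesian score is the prior mean of $Q_t(D_n)$:

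$$\mathtt{score}_B(D_n|m)=\prod_{(i,j)}\int_0^1t^{N_{ij1}}(1-t)^{N_{ij2}}\rho_{ij}(t)\,dt. \tag{2}$$

The *Bayes factor* of two DAGs $m_1,m_2$ is

$$B_n=\frac{\mathtt{score}_B(D_n|m_2)}{\mathtt{score}_B(D_n|m_1)}.$$

**Definition 1** *The criterion is strongly consistent at $P$ if the following holds. Whenever $m_2$ includes $P$, and $m_1$ either does not include $P$ or has larger dimension than $m_2$, almost surely $B_n>1$ for all large $n$.*

Besides the Borel–Cantelli lemma, the main proof uses one probabilistic fact, the maximal form of Hoeffding's inequality (Hoeffding, 1963, Section 2).

**Theorem 2** *If $S_r$ is the number of successes in the first $r$ of a sequence of independent trials with success probability $p$, then for all $n\geq1$ and $u>0$,*

$$\Pr\Big(\max_{r\le n}|S_r-rp|\ge u\sqrt n\Big)\le2e^{-2u^2}.$$

## 3. Results

Each cell will contribute a multiple of $\log n$ to the logarithm of the score, with the following weight.

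**Definition 3** *Let $\lambda_m=\sum_{(i,j)}\lambda_{ij}$, where*

$$\lambda_{ij}=\begin{cases}1/2&\text{if }p_{ij1}>0\text{ and }p_{ij2}>0,\\ \alpha_{ijk}&\text{if }p_{ijk}=0<p_{ij},\\ 0&\text{if }p_{ij}=0.\end{cases}$$

For positive $P$ only the first case occurs, so $\lambda_m=\frac12\dim m$.

**Theorem 4** *Let $P$ be any distribution on $\{1,2\}^N$, and suppose that $m_2$ includes $P$.*

*1. If $m_1$ does not include $P$, then the constant*

$$C=\sum_{x:\,P(x)>0}P(x)\log\frac{P(x)}{P_{m_1}(x)}$$

*is finite and positive, and*

$$\log B_n=Cn+O(\sqrt{n\log\log n})\quad\text{a.s.},\qquad \log B_n=Cn+O_p(\sqrt n).$$

*2. If $m_1$ includes $P$, then with $\Lambda=\lambda_{m_1}-\lambda_{m_2}$,*

$$\log B_n=\Lambda\log n+O(\log\log n)\quad\text{a.s.},\qquad \log B_n=\Lambda\log n+O_p(1).$$

*In particular, if $P$ is positive, then $\Lambda=\frac12(\dim m_1-\dim m_2)$ and the criterion is strongly consistent at $P$.*

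Theorem 5 of Slobodianik et al. (2009) states part 2 with the coefficient $\frac12(\dim m_1-\dim m_2)$ and does not mention positivity. Their proof assumes it tacitly. Their equation (21) divides by $(N_{ij1}+N_{ij2})\theta_{ij1}\theta_{ij2}$ in every cell, which for a model including $P$ requires $P$ to be positive.

Without positivity that coefficient can be wrong, and consistency can fail. Let $\xi_1\equiv1$, let $\xi_2$ be a fair coin, and use uniform priors. The empty graph $m_2$ and the graph $m_1$ with the edge $1\to2$ both include $P$, and their dimensions are 2 and 3. The additional cell is never observed, so (2) gives $B_n=1$ for every $n$. Since Theorem 4 identifies the coefficient for all $P$, it yields the original expansions in every case in which they are true.

Theorem 7 of Slobodianik et al. (2009), which shows that part 1 is sharp, also follows.

**Corollary 5** *In part 1 of Theorem 4, let $\sigma$ be the standard deviation of $\log\big(P(X)/P_{m_1}(X)\big)$. Then almost surely*

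$$\limsup_{n\to\infty}\frac{\log B_n-Cn}{\sqrt{2n\log\log n}}=\sigma,\qquad \liminf_{n\to\infty}\frac{\log B_n-Cn}{\sqrt{2n\log\log n}}=-\sigma,$$

*and $(\log B_n-Cn)/\sqrt n$ converges in distribution to a centered normal law with variance $\sigma^2$. If $P$ is positive, then $\sigma>0$.*

## 4. Conclusion

The rates for the Bayes factor come from one deterministic inequality (Lemma 7) and a bound on the fluctuations of the counts. Table 1 shows what the present argument replaces.

| Task | Slobodianik et al. (2009) | Route through BIC | This paper |
|---|---|---|---|
| Evaluate the score | binomial coefficients | gamma functions | not needed |
| Extract $\frac12\log n$ per cell | local limit theorem | Stirling's formula | Taylor's formula |
| Pass to the true parameter | same step | separate likelihood ratio bound | same step |
| Allow general beta priors | separate step, by Stirling's formula | same Stirling expansion | shift of exponents |
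| Show $C>0$ | curved exponential families | $\log y\le y-1$ | $\log y\le y-1$ |

Table 1: Ingredients of the three proofs.

Both earlier routes import the term $\frac12\log n$ from a sharp asymptotic formula. The theorem does not need that precision: the term is accounted for by the width $n^{-1/2}$ of the integrand, which a second derivative determines up to a constant. The same calculation gives the correct statement when some probabilities vanish. In that case, unlike the positive one, the coefficient of $\log n$ can depend on the prior.

## Appendix A.

Lemma 6 bounds the fluctuations of the data, and Lemma 7 bounds one integral. Lemma 8 combines them into an expansion of the score, from which Theorem 4 and Corollary 5 follow by subtraction.

We discard the null event that some observation lies outside the support of $P$. The notation $Y_n=O(W_n)$ means that, for some nonrandom constant $K$, almost surely $|Y_n|\le KW_n$ for all large $n$. This implies $\Pr(|Y_n|>KW_n)\to0$, so bounds in probability on $W_n$ also pass to $Y_n$.

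Let $N(x)$ be the number of occurrences of $x$ in $D_n$, and put

$$Z_n=1+\frac1{\sqrt n}\sum_x|N(x)-nP(x)|.$$

Then $1\le Z_n\le3\sqrt n$. For every real function $g$ on the support of $P$,

$$\sum_{r=1}^ng(X_r)=\sum_xN(x)g(x)=n\,Eg(X)+O(\sqrt n\,Z_n). \tag{3}$$

**Lemma 6** *We have $Z_n=O_p(1)$, and $Z_n=O(\sqrt{\log\log n})$ a.s.*

**Proof** Apply Theorem 2 to each of the finitely many counts $N(x)$. The first claim is immediate. With $2^l$ trials and $u=\sqrt{\log l}$, the bound is $2/l^2$, which is summable. By the Borel–Cantelli lemma, almost surely $|N(x)-nP(x)|\le\sqrt{2^l\log l}$ for all large $l$ and all $n\le2^l$. Take $l=\lceil\log_2n\rceil$. ■

**Lemma 7** *Let $0<\theta<1$, and let $a,b\ge0$ be real numbers with $s=a+b\ge1$. Put $d=\frac a\theta-\frac b{1-\theta}$ and $\delta=\frac12\min(\theta,1-\theta)$. Then*

$$\frac{\delta}{\sqrt{es}}\ \le\ \int_0^1\Big(\frac t\theta\Big)^a\Big(\frac{1-t}{1-\theta}\Big)^b\,dt\ \le\ \sqrt{\frac{2\pi}s}\;e^{d^2/(2s)}.$$

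**Proof** By Taylor's formula, the logarithm of the integrand at $t=\theta+h\in(0,1)$ equals

$$dh-\frac{h^2}2\left[\frac a{v^2}+\frac b{(1-v)^2}\right]$$

for some $v$ between $\theta$ and $t$. The bracket is always at least $s$. Integrating $\exp(dh-sh^2/2)$ over the real line gives the upper bound.

If $|h|\le\delta/\sqrt s$, then $v\ge\delta$ and $1-v\ge\delta$, so the bracket is at most $s/\delta^2$. On one half of this interval $dh\ge0$, and there the integrand is at least $e^{-1/2}$. This gives the lower bound. ■

**Lemma 8** *For every $P$ and every DAG $m$,*

$$\log\mathtt{score}_B(D_n|m)=\log P_m(D_n)-\lambda_m\log n+O(Z_n^2).$$

**Proof** By (2), the ratio $\mathtt{score}_B(D_n|m)/P_m(D_n)$ is the product over the cells of

$$R=\frac1{\theta_1^{N_1}\theta_2^{N_2}}\int_0^1t^{N_1}(1-t)^{N_2}\rho(t)\,dt,$$

where the indices $i,j$ are suppressed and $0^0=1$. We show that $\log R=-\lambda\log n+O(Z_n^2)$ in each cell. Put $a=N_1+\alpha_1-1$ and $b=N_2+\alpha_2-1$. By (3), applied to indicator functions,

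$$a=np_1+O(\sqrt n\,Z_n),\qquad b=np_2+O(\sqrt n\,Z_n). \tag{4}$$

In particular, $a/n\to p_1$ and $b/n\to p_2$ a.s., by Lemma 6.

Suppose that $p_1,p_2>0$. Then $R$ is the constant $\rho(\theta_1)>0$ times the integral of Lemma 7 with $\theta=\theta_1$. That lemma applies for all large $n$ and gives

$$\log R=-\tfrac12\log s+O(1+d^2/s).$$

Here $s/n\to p_1+p_2>0$. Since $p_1/\theta_1=p_2/\theta_2$, the leading terms of (4) cancel in $d$, so $d=O(\sqrt n\,Z_n)$. Hence $\log R=-\frac12\log n+O(Z_n^2)$. This completes the proof for positive $P$.

If $p_1=p_2=0$, then $N_1=N_2=0$ and $R=1$. If $p_1=0<p_2$, then $N_1=0$ and $\theta_2=1$, so $R$ is a positive constant times

$$\int_0^1t^{\alpha_1-1}(1-t)^b\,dt=b^{-\alpha_1}\int_0^bu^{\alpha_1-1}(1-u/b)^b\,du\qquad(b>0).$$

As $(1-u/b)^b\le e^{-u}$, the last integral tends to $\int_0^\infty u^{\alpha_1-1}e^{-u}du\in(0,\infty)$ by dominated convergence. Thus $\log R=-\alpha_1\log n+O(1)$. The case $p_2=0<p_1$ is symmetric. ■

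**Proof of Theorem 4** Let $g=\log(P/P_{m_1})$, which is finite on the support of $P$. Since $P_{m_2}=P$ by (1), Lemma 8 gives

$$\log B_n=\sum_{r=1}^ng(X_r)+(\lambda_{m_1}-\lambda_{m_2})\log n+O(Z_n^2). \tag{5}$$

If $m_1$ includes $P$, then $g=0$ by (1), and Lemma 6 gives both statements of part 2.

If $m_1$ does not include $P$, then (3), (5) and $1\le Z_n\le3\sqrt n$ give $\log B_n=Cn+O(\sqrt n\,Z_n)$, where $C=Eg(X)$. Lemma 6 now gives both expansions of part 1. Also $P_{m_1}\ne P$ by (1), so these two distributions differ somewhere on the support of $P$. Since $\log y<y-1$ for $y\ne1$,

$$-C=E\log\frac{P_{m_1}(X)}{P(X)}<E\,\frac{P_{m_1}(X)}{P(X)}-1\le0.$$

Finally, for positive $P$ the two parts show that $\log B_n\to\infty$ a.s. in both situations of Definition 1. ■

**Proof of Corollary 5** By (5) and Lemma 6, $\log B_n=\sum_{r\le n}g(X_r)+O(\log n)$ a.s. The summands are bounded and i.i.d., with mean $C$ and variance $\sigma^2$. The stated limits are therefore the classical law of the iterated logarithm and central limit theorem for this sum. If $P$ is positive and $\sigma=0$, then $P(x)=e^CP_{m_1}(x)$ for every $x$. Summing over $x$ gives $C=0$, contrary to Theorem 4. ■
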